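# Optimality of Variance Reduction and LSTD for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear policy evaluation on a fixed dataset of $n$ transitions in dimension $d$ can be done in two ways. Least-squares temporal difference learning (LSTD) uses $O(nd)$ vector operations. Stochastic variance reduction uses a number that grows with a condition number $\kappa$. We show that, up to the word length, no method built from inner products beats the better of the two. Suppose the feature coordinates are split between two processors with unlimited computing power. For $\kappa\gtrsim\sqrt n$, every randomized interactive protocol that reaches a polynomially small error $\epsilon$ must exchange
$$\Omega\big(\min\{nd,\ \sqrt n\,\kappa\log(1/\epsilon)\}\big)$$
bits, and the same number of words suffices. The bound holds for arbitrarily large $n$, even with perfectly conditioned features and a stable temporal-difference iteration. It implies that sketching and preconditioning cannot do for off-policy evaluation what they do for least squares. The proof uses a hypercontractive inequality for ordered products of operators, applied on an exterior power.

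## 1. Introduction

Many reinforcement-learning methods repeatedly estimate the value function of a policy from stored transitions. With linear features, the standard estimate minimizes the empirical mean squared projected Bellman error (MSPBE). LSTD (Bradtke & Barto, 1996) computes it at the price of about $d$ passes over the data, whatever the conditioning. Du et al. (2017) wrote the problem as a finite-sum saddle-point problem and showed that SVRG and SAGA solve it at a linear rate, on-policy or off-policy. Their steps cost $O(d)$, but the number of steps depends on the conditioning.

Is this trade-off necessary? For least squares it is not. A random sketch gives a preconditioner, after which $O(\log(1/\epsilon))$ passes suffice (Rokhlin & Tygert, 2008). One might hope that sketching, adaptive sampling or quasi-Newton updates would do the same for policy evaluation.

In this paper, we prove that they cannot. We determine, up to the word length, how many inner products the problem requires. Accelerated variance reduction is optimal until its cost reaches that of LSTD, and LSTD is optimal from there on. The lower bound places no restriction on memory, on the order in which samples are read, or on how iterates are formed.

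There are two related lines of work.

- **Oracle lower bounds.** Lu & Yang (2021) and Han et al. (2024) prove bounds of order $\sqrt n\,\kappa$ for finite-sum saddle-point problems. These concern methods whose iterates stay in the span of sampled gradients, in a dimension as large as the proof needs. They do not cover sketching or LSTD. Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) allow arbitrary randomized algorithms, but only with full matrix-vector products, which excludes variance reduction.

- **Communication lower bounds.** Rank and subspace problems over finite fields are well understood (Sun & Wang, 2012; Sherstov & Storozhenko, 2024), but involve no conditioning or numerical accuracy. Over the reals, Dagan et al. (2019) prove an $\Omega(d^2)$ bound for one-way protocols. The Gap-Hamming theorem (Chakrabarti & Regev, 2012; Hadar et al., 2019) gives an interactive $\Omega(n)$ bound for estimating one correlation. Our bound reaches $\Omega(nd)$, the size of the whole dataset. For $n\gg d$ this far exceeds the size of the $d\times d$ system being solved.

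## 2. Preliminaries

### 2.1 Empirical MSPBE

Fix a discount factor $\gamma\in(0,1)$. A dataset consists of $n$ triples $(\phi_t,\phi_t',r_t)$, where $\phi_t,\phi_t'\in\mathbb R^d$ are the features of a state and its successor, and $r_t$ is the reward. Put $\psi_t=\phi_t-\gamma\phi_t'$, $A_t=\phi_t\psi_t^T$, and
$$\widehat A=\frac1n\sum_t A_t,\qquad \widehat b=\frac1n\sum_t r_t\phi_t,\qquad \widehat C=\frac1n\sum_t\phi_t\phi_t^T .$$
The empirical MSPBE is $\frac12\|\widehat A\theta-\widehat b\|^2_{\widehat C^{-1}}$. When $\widehat A$ is nonsingular, its minimizer is $\theta_\star=\widehat A^{-1}\widehat b$.

**Assumption 1.** The dataset satisfies $\|\phi_t\|,\|\psi_t\|\le n$, $\|\theta_\star\|\le1$, and
$$\Big\|\frac1n\sum_tA_t^TA_t\Big\|\le1,\qquad \Big\|\frac1n\sum_tA_tA_t^T\Big\|\le1,\qquad \sigma_{\min}(\widehat A)\ge\frac1\kappa .$$

Thus $\kappa$ is the usual finite-sum condition number: the root-mean-square Lipschitz constant divided by the least singular value. The bound on the features is used only to control word lengths.

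### 2.2 Counting inner products

Alice holds the first $\lceil d/2\rceil$ coordinates of every feature vector, and Bob holds the rest. Both know the rewards and share random bits. They may compute any measurable function of what they know, and may exchange bits for any number of rounds. At the end, each outputs their own part of $\theta$.

The *cost* of a protocol is the largest number of bits it exchanges. The protocol is *$\epsilon$-accurate* if $\mathbb E\|\theta-\theta_\star\|\le\epsilon$ on every dataset satisfying Assumption 1.

Consider an algorithm in which different feature coordinates interact only through inner products. Each inner product can be evaluated by exchanging two partial sums, and every other operation is local. So a lower bound of $T$ bits implies a lower bound of $T/(2B)$ inner products on a machine with $B$-bit words. This covers TD, GTD2, SVRG and SAGA. It also covers adaptive sampling, per-coordinate step sizes, Krylov and quasi-Newton methods, and sketching. Reading a single entry counts as one inner product, so LSTD is covered as well.

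## 3. Canonical-Correlation Formulation

We now describe datasets on which policy evaluation reveals the relative position of two random subspaces.

Let $n\ge2d$, $N=\lfloor n/8\rfloor$, $k\le\min\{d/4,N/4096\}$ and $s\in(0,1]$. Alice and Bob receive independent, uniformly random matrices $U,V\in\mathbb C^{N\times k}$ with orthonormal columns. Write
$$u_t=U^*e_t,\quad v_t=V^*e_t,\quad W=U^*V,\quad \sigma=s\sqrt{k/N},\quad h=\Big(\frac{nN}{169k}\Big)^{1/4}.$$
Identify $\mathbb R^d$ with $\mathbb C^k\oplus\mathbb C^k\oplus\mathbb R^{d-4k}$, placing the first summand among Alice's coordinates and the second among Bob's.

A transition is specified by $(\phi,\psi)$, since $\phi'=(\phi-\psi)/\gamma$. For each $t\le N$ and each $\zeta\in\{1,\mathrm i\}$, include the two transitions
$$\phi=h\zeta(u_t,0,0),\ \ \psi=h\zeta(\sigma u_t,v_t,0)\qquad\text{and}\qquad \phi=h\zeta(0,v_t,0),\ \ \psi=h\zeta(-u_t,\sigma v_t,0).$$
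For each of the other $d-4k$ coordinates, include $\phi=he_j$, $\psi=h\sigma e_j$. Add zero transitions to reach $n$ in total. The transition with $\phi=h(u_1,0,0)$ has reward $h\sigma\sqrt{N/8k}$, and all other rewards are zero. Each party can build its share without communication.

For complex vectors $\phi,\psi$, the real maps $\theta\mapsto\zeta\phi\,\mathrm{Re}((\zeta\psi)^*\theta)$ for $\zeta=1,\mathrm i$ sum to $\phi\psi^*$. Hence, with $\beta=\sqrt{N/8k}\,u_1$,
$$\widehat C=\frac{h^2}{n}I,\qquad \widehat A=\frac{h^2}{n}\left(\begin{bmatrix}\sigma I&W\\-W^*&\sigma I\end{bmatrix}\oplus\sigma I\right),\qquad \widehat b=\frac{h^2\sigma}{n}(\beta,0,0).\tag{1}$$
Alice's block of $\theta_\star$ is therefore
$$\theta_{\star,1}=f(WW^*)\beta,\qquad\text{where } f(\lambda)=\frac{\sigma^2}{\sigma^2+\lambda}.\tag{2}$$

**Lemma 1.** *With probability at least $1-6e^{-k}$, we have $\|\beta\|\ge1/12$ and the dataset satisfies Assumption 1 with $\kappa=13\sqrt n/s$.*

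The eigenvalues $\lambda_1,\dots,\lambda_k$ of $WW^*$ are the squared canonical correlations of the two subspaces. Their joint density on $[0,1]^k$ is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\varrho(\lambda_i),\qquad \varrho(\lambda)=(1-\lambda)^{N-2k}$$
(Forrester, 2010, Section 3.8). Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $\varrho$, and define
$$Z=\frac{\det[P_j(\lambda_i)]_{1\le i\le k,\ 1\le j\le k}}{\det[P_j(\lambda_i)]_{1\le i\le k,\ 0\le j\le k-1}} .$$
Write $\mathsf e_j$ for the $j$-th elementary symmetric polynomial in $\lambda_1,\dots,\lambda_k$.

**Lemma 2.** *(a) $\mathbb EZ^2=1$. Every linear combination of $\mathsf e_0,\dots,\mathsf e_k$ that is orthogonal to $\mathsf e_0,\dots,\mathsf e_{k-1}$ is a multiple of $Z$.*

*(b) $\big|\mathbb E\big[Z\cdot\frac1k\sum_if(\lambda_i)\big]\big|\ge\frac16s^2e^{-5ks}$.*

Both lemmas are proved in Appendix A. By (2) and Lemma 2(b), an accurate solver lets Alice produce a bit that is noticeably correlated with $Z$.

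## 4. A Lower Bound for All Protocols

Our main result is proved in Appendix D.

**Theorem 1 (Lower bound).** *There are absolute constants $c,c_0>0$ with the following property. Let $d\ge c_0$, $n\ge2d$ and $\kappa\ge c_0\sqrt n$. Put $m=\min\{d,\kappa/\sqrt n\}$ and let $0<\epsilon\le m^{-4}$. Then every $\epsilon$-accurate protocol has cost at least*
$$c\,\min\big\{nd,\ \sqrt n\,\kappa\log(1/\epsilon)\big\}.$$
*This remains true if accuracy is required only when $\widehat C$ and $\widehat A+\widehat A^T$ are positive multiples of the identity.*

The last sentence shows that the difficulty comes neither from ill-conditioned features nor from divergence of TD. The theorem rests on the following statement, proved in Appendix C.

**Theorem 2 (Correlation bound).** *There are absolute constants $c_1>0$, $c_2\in(0,1]$ and $k_0\ge4096$ with the following property. Let $k\ge k_0$ and $N\ge k_0k$. Let $a(U,V)$ be the probability that the last bit sent in a protocol of cost $T$ equals $1$. Then*
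$$|\mathbb E[aZ]|\le\exp(c_1T/N-c_2k).$$

Each party holds only $Nk$ complex numbers. Even so, every protocol with $o(Nk)$ bits has exponentially small correlation with $Z$.

The proof embeds $Z$ as the leading Taylor coefficient of a one-parameter family of kernels. Each kernel is a matrix entry of an ordered product with one factor per sample. For real parameters, every factor is the identity plus a skew-Hermitian operator. A hypercontractive inequality then bounds the kernel on the rectangles of a protocol. For complex parameters, we bound the kernel in $L^2$ by an expansion in Schur functions. After normalization, the first bound is exponentially small when the parameter exceeds $e$, and the second stays bounded below $\pi^2$. Since $e<\pi^2$, analytic continuation carries the gain to the origin.

The inequality is modelled on Beckner's (1975) theorem for imaginary noise, and we use his tensorization argument. Hypercontractive bounds on rectangles are a standard tool; see Klartag & Regev (2011) for a subspace problem. Reductions from linear solving to spectral statistics of random matrices appear in Braverman et al. (2020) and Dereziński et al. (2026).

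## 5. A Matching Variance Reduction Method

Let $z=(\theta,w)$ and define
$$S_t=\begin{bmatrix}0&-A_t^T\\A_t&0\end{bmatrix},\qquad S=\frac1n\sum_tS_t,\qquad B(z)=Sz-(0,\widehat b).$$
Algorithm 1 combines the inner loop of Carmon et al. (2019) with restarts, as in Lu & Yang (2021). Rates of this form go back to Balamurugan & Bach (2016), and we claim no novelty for the method. We analyze it to have an upper bound in exactly the model of Theorem 1.

**Algorithm 1** (Restarted variance-reduced extragradient)

*Parameters:* $\eta=\sqrt n$, $\alpha=1/(5\eta)$, $M=144n$, $J=\lceil4\kappa/\eta\rceil$.

Start from $z=0$ and run $\lceil\log_2(2/\epsilon)\rceil$ stages. Each stage is as follows.

1. For $j=1,\dots,J$:
   - Compute $B(z)$ and set $v_0=0$.
   - For $i=0,\dots,M-1$, draw $t_i$ uniformly and set $v_{i+1}=v_i-\alpha\big(B(z)+S_{t_i}v_i+v_i/\eta\big)$.
   - Set $u_j=z+\frac1M\sum_{i<M}v_i$, and then $z\leftarrow z-\eta B(u_j)$.
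2. Set $z\leftarrow\frac1J\sum_ju_j$.

**Theorem 3 (Upper bound).** *For $\kappa\ge\sqrt n$ and $\epsilon\le1/2$, the cheaper of LSTD and Algorithm 1 gives an $\epsilon$-accurate protocol that exchanges*
$$O\big(\min\{nd,\ \sqrt n\,\kappa\log(1/\epsilon)\}\big)$$
*words of $O(\log(n\kappa/\epsilon))$ bits.*

The proof is in Appendix E.

## 6. Comparison of Different Algorithms

Table 1 lists the costs for $\kappa\gtrsim\sqrt n$. In its first row, $\kappa(\widehat C)$ is the condition number of $\widehat C$, and $\kappa_G$ is the saddle-point condition number of Du et al. (2017).

**Table 1.** Cost of minimizing the empirical MSPBE.

| Method | Cost |
|---|---|
| SVRG / SAGA (Du et al., 2017) | $O\big((n+\kappa(\widehat C)\kappa_G^2)\log(1/\epsilon)\big)$ inner products |
| Algorithm 1 | $O\big(\sqrt n\,\kappa\log(1/\epsilon)\big)$ inner products |
| LSTD | $O(nd)$ inner products |
| Any protocol (Theorem 1) | $\Omega\big(\min\{nd,\sqrt n\,\kappa\log(1/\epsilon)\}\big)$ bits |

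For least squares, the parties can sketch their own columns with a shared random matrix and exchange the $O(d^2)$ entries of the sketch. Preconditioned iteration then brings the total to $O(d^2+n\log(1/\epsilon))$ numbers. Policy evaluation already needs $\Omega(nd)$ bits at $\kappa=d\sqrt n$. For $n\ge d^2$, it is therefore harder than least squares by a factor of $d$, up to logarithms.

Theorem 1 bounds inner products and data movement. It does not bound scalar arithmetic. Fast matrix multiplication forms $\widehat A$ with fewer than $nd^2$ operations, although it still moves order $nd$ numbers between the two halves of the features.

## 7. Extensions

### 7.1 Off-policy trajectories

The hard dataset can be presented as a single trajectory. Take two actions. The behavior policy chooses between them uniformly, and the target policy always chooses the first. Use the first action for the $n$ transitions of Section 3. Follow each by a connecting step that uses the second action.

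The importance ratios alternate between $2$ and $0$. With the weighted definitions of Du et al. (2017, Table 2), $\widehat A$, $\widehat b$ and $\theta_\star$ are unchanged, and the condition number grows by $\sqrt2$. So the lower bound also holds for one off-policy trajectory with importance ratios at most $2$.

### 7.2 Saddle points and instrumental variables

The main block of (1) is the optimality condition of
$$\min_{\theta_1}\max_{\theta_2}\ \frac\sigma2\|\theta_1\|^2+\mathrm{Re}\sum_t(\theta_1^*u_t)(v_t^*\theta_2)-\frac\sigma2\|\theta_2\|^2-\sigma\,\mathrm{Re}\,\beta^*\theta_1 .$$
The lower bound therefore applies to strongly convex, strongly concave problems whose coupling is a sum of rank-one terms. It also applies to instrumental-variable regression, since $\theta_\star$ is the estimator with instruments $\phi_t$, regressors $\psi_t$ and responses $r_t$.

## 8. Conclusions

We determined the number of inner products needed to minimize the empirical MSPBE when $\kappa\gtrsim\sqrt n$, up to the word length. The choice between a cost that grows with the condition number and the cost of LSTD is inherent in the problem.

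The theorem leaves a gap of one word length, and its constants are far from sharp. It says nothing about $\kappa\ll\sqrt n$, where $O(\log(1/\epsilon))$ passes already suffice. Its hard instances are off-policy, so it does not constrain methods designed for a single on-policy trajectory.

## References

- Balamurugan, P. and Bach, F. Stochastic variance reduction methods for saddle-point problems. *NIPS*, 2016.
- Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.
- Bradtke, S. and Barto, A. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Carmon, Y., Jin, Y., Sidford, A. and Tian, K. Variance reduction for matrix games. *NeurIPS*, 2019.
- Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.
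- Dagan, Y., Kur, G. and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Dereziński, M., Epperly, E. and Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Du, S., Chen, J., Li, L., Xiao, L. and Zhou, D. Stochastic variance reduction methods for policy evaluation. *ICML*, 2017.
- Forrester, P. *Log-Gases and Random Matrices*. Princeton, 2010.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019.
- Han, Y., Xie, G. and Zhang, Z. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.
- James, A. Distributions of matrix variates and latent roots derived from normal samples. *Annals of Mathematical Statistics*, 1964.
- Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
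- Lu, H. and Yang, J. Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. arXiv:2111.05530, 2021.
- Macdonald, I. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- Rokhlin, V. and Tygert, M. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.
- Shamir, O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- Sherstov, A. and Storozhenko, A. The communication complexity of approximating matrix rank. *FOCS*, 2024.
- Sun, X. and Wang, C. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.
- Szegő, G. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

## A. Analysis of the random dataset

Let $X,Y\in\mathbb C^{N\times k}$ have independent standard complex Gaussian entries, and denote their rows by $x_t^*$ and $y_t^*$. We realize the inputs as
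$$U=X(X^*X)^{-1/2},\qquad V=Y(Y^*Y)^{-1/2}.$$
The four matrices $U$, $V$, $X^*X$ and $Y^*Y$ are independent.

### A.1 Proof of Lemma 1

We exclude six events, each of probability at most $e^{-k}$.

First, for a fixed unit vector $z$, $\|Xz\|^2$ has the Gamma$(N)$ law. It differs from $N$ by more than $N/4$ with probability at most $2e^{-N/40}$. A $\frac14$-net of size $81^k$ gives $\|X^*X-NI\|\le N/2$, except with probability $2\cdot81^ke^{-N/40}\le e^{-k}$. The same holds for $Y$.

Second,
$$\Pr(\|x_1\|^2>4k)\le2^ke^{-2k}\le e^{-k},\qquad \Pr(\|x_1\|^2<k/8)\le(k/8)^k/k!\le e^{-k}.$$
Outside these four events, $1/128\le\|\beta\|^2\le1$.

Third, let $D=\mathrm{diag}(\|u_t\|^2)$. It is independent of $Y$, has entries in $[0,1]$, and has trace $k$. For a unit vector $z$,
$$\mathbb E_Y\exp\big(\tfrac12z^*Y^*DYz\big)=\prod_t(1-D_{tt}/2)^{-1}\le2^k.$$
A $\frac12$-net of size $25^k$ gives $\|Y^*DY\|\le40k$, except with probability $50^ke^{-5k}\le e^{-k}$. Together with the symmetric statement, this yields
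$$\Big\|\sum_t\|u_t\|^2v_tv_t^*\Big\|\le\frac{80k}N,\qquad \Big\|\sum_t\|v_t\|^2u_tu_t^*\Big\|\le\frac{80k}N .$$

Now let $\theta=(\theta_1,\theta_2,\theta_3)$ be a unit vector. Summed over the dataset, $h^{-4}\|A_t\theta\|^2$ equals
$$\sum_{t\le N}\Big(\|u_t\|^2|\sigma u_t^*\theta_1+v_t^*\theta_2|^2+\|v_t\|^2|\sigma v_t^*\theta_2-u_t^*\theta_1|^2\Big)+\sigma^2\|\theta_3\|^2\le2\sigma^2+\frac{160k}N\le\frac{162k}N.$$
The corresponding sum for $A_t^T$ is at most $\sigma^2+80k/N$. The choice of $h$ gives both second-moment conditions.

Finally, (1) gives $\sigma_{\min}(\widehat A)\ge h^2\sigma/n=s/(13\sqrt n)$ and $\|\theta_\star\|\le\|\beta\|\le1$. Also $\|\phi_t\|,\|\psi_t\|\le2h\le n$. ∎

### A.2 Proof of Lemma 2

(a) For $0\le\ell\le k$, let $D_\ell=\det[P_j(\lambda_i)]$, where $j$ ranges over $\{0,\dots,k\}\setminus\{\ell\}$. The density of $\lambda$ is $D_k^2\prod_i\varrho(\lambda_i)/k!$. By Andréief's identity, the ratios $D_\ell/D_k$ are orthonormal.

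Since $D_k$ is a multiple of the Vandermonde determinant, $D_\ell/D_k$ is a symmetric polynomial. It has degree at most one in each variable and total degree at most $k-\ell$. So it lies in the span of $\mathsf e_0,\dots,\mathsf e_{k-\ell}$. The ratios with $\ell\ge1$ therefore form a basis of the span of $\mathsf e_0,\dots,\mathsf e_{k-1}$. Adding $Z=D_0/D_k$ gives an orthonormal basis of the span of $\mathsf e_0,\dots,\mathsf e_k$.

(b) Andréief's identity also gives
$$\mathbb E\Big[Z\prod_i(1+xf(\lambda_i))\Big]=\det\Big[\int(1+xf)P_iP_j\varrho\Big]_{1\le i\le k,\ 0\le j<k}.$$
Differentiating at $x=0$ shows that $\mathbb E[Z\sum_if(\lambda_i)]=\pm\int fP_0P_k\varrho$.

We have $P_0=\sqrt{N-2k+1}$. Rodrigues' formula (Szegő, 1975, Section 4.3) gives
$$P_k\varrho=\pm\frac{\sqrt{N+1}}{k!}\,\frac{d^k}{d\lambda^k}\big[\lambda^k(1-\lambda)^{N-k}\big].$$
Integrating by parts $k$ times,
$$\Big|\int fP_0P_k\varrho\Big|\ge\frac N2\int_0^1\frac{\sigma^2}{\sigma^2+\lambda}\Big(\frac{\lambda}{\sigma^2+\lambda}\Big)^k(1-\lambda)^{N-k}\,d\lambda .$$
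On $[ks/N,2ks/N]$, the three factors are at least $s/3$, $e^{-ks}$ and $e^{-4ks}$. So the right side is at least $ks^2e^{-5ks}/6$. ∎

## B. Hypercontractivity of ordered products

**Lemma 3.** *Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent copies of a random vector $x$ in a Euclidean space. Suppose $\|x\|\le R$ and $\mathbb Ee^{\langle\ell,x\rangle}\le e^{\|\ell\|^2/2}$ for all $\ell$. Let $J(x,y)$ be a skew-symmetric operator on a Euclidean space $\mathcal H$, bilinear in $(x,y)$, with $\|J(x,y)\|\le\eta\|x\|\|y\|$. Suppose*
$$p\ge\max\{2,R^2\},\qquad p\eta^2R^2\le1/8,\qquad 1/p+1/q=1 .$$
*Then, for all unit vectors $\omega,\omega'\in\mathcal H$ and bounded real functions $g_1(x_1,\dots,x_N)$ and $g_2(y_1,\dots,y_N)$,*
$$\Big|\mathbb E\big[g_1g_2\,\big\langle\omega',(I+J(x_N,y_N))\cdots(I+J(x_1,y_1))\,\omega\big\rangle\big]\Big|\le\|g_1\|_q\|g_2\|_q .$$

*Proof.* **One sample.** For a bounded $\mathcal H$-valued function $\Phi$, put
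$$(\mathcal T\Phi)(y)=\mathbb E_x[(I+J(x,y))\Phi(x)].$$
We claim that
$$\|\mathcal T\Phi\|_p\le\|\Phi\|_q.\tag{3}$$

Normalize so that $\mathbb E\|\Phi\|=1$. Let $\mathbb E'$ denote expectation under the density $\|\Phi\|$, and put
$$u=\Phi/\|\Phi\|,\qquad D=\mathbb E'\log\|\Phi\|\ge0,\qquad \mu=\mathbb E'x .$$
Jensen's inequality gives $\log\|\Phi\|_q=\frac1q\log\mathbb E'\|\Phi\|^{q-1}\ge D/p$. The variational formula for relative entropy gives $\langle\ell,\mu\rangle\le D+\|\ell\|^2/2$ for all $\ell$. Hence $\|\mu\|^2\le2D$.

Write $\mathbb E'u=(1-\delta)e$, with $\|e\|=1$ and $\delta\in[0,1]$. Then $\mathbb E'\|u-e\|^2=2\delta$, and
$$(\mathcal T\Phi)(y)=(1-\delta)e+J(\mu,y)e+z(y),\qquad z(y)=\mathbb E'[J(x,y)(u-e)].$$
The map $z$ is linear, with $\|z(y)\|\le\eta R\sqrt{2\delta}\,\|y\|$. So $(1-\delta)\langle e,z(y)\rangle=\langle\ell,y\rangle$ for some $\ell$ with $\|\ell\|^2\le2\delta\eta^2R^2$. Skew-symmetry gives $\langle e,J(\mu,y)e\rangle=0$. Therefore
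$$\|(\mathcal T\Phi)(y)\|^2\le1-\delta+2\langle\ell,y\rangle+4\eta^2R^2D+4\delta\eta^2R^4 .$$
Apply $1+t\le e^t$, raise to the power $p/2$, and average over $y$:
$$\log\mathbb E\|\mathcal T\Phi\|^p\le-\frac{p\delta}2+p^2\delta\eta^2R^2+2p\eta^2R^2D+2p\delta\eta^2R^4\le-\frac{p\delta}2+\frac{p\delta}8+\frac D4+\frac{p\delta}4\le D.$$
This proves (3).

**Tensorization.** Put $\Phi_0=g_1\omega$ and $\Phi_t=\mathbb E_{x_t}[(I+J(x_t,y_t))\Phi_{t-1}]$. Define
$$n_t=\Big\|\,\|\Phi_t\|_{L^p(y_1,\dots,y_t)}\Big\|_{L^q(x_{t+1},\dots,x_N)} .$$
Apply (3) in the variables $(x_t,y_t)$, and then Minkowski's integral inequality, which is valid because $p\ge q$:
$$\|\Phi_t\|_{L^p(y_{\le t})}\le\Big\|\|\Phi_{t-1}\|_{L^q(x_t)}\Big\|_{L^p(y_{<t})}\le\Big\|\|\Phi_{t-1}\|_{L^p(y_{<t})}\Big\|_{L^q(x_t)} .$$
Thus $n_t\le n_{t-1}$, and $\|\Phi_N\|_p\le\|g_1\|_q$. Hölder's inequality, applied to $\mathbb E[g_2\langle\omega',\Phi_N\rangle]$, finishes the proof. ∎

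## C. Proof of the correlation bound

### C.1 Symmetrization

Using shared randomness, the parties replace $(U,V)$ by $(OUO_1,OVO_2)$, where $O,O_1,O_2$ are independent Haar unitary matrices. This preserves the law of $(U,V)$ and the values $\lambda_i$, so it preserves $\mathbb E[aZ]$.

By the CS decomposition, every pair can be moved by such a transformation to
$$U_0=(e_1,\dots,e_k),\qquad V_\lambda=\big(\sqrt{\lambda_i}\,e_i+\sqrt{1-\lambda_i}\,e_{k+i}\big)_{i\le k}.\tag{4}$$
We may therefore assume that $a$ is a function of $\lambda$ alone. We view the protocol as acting on $(X,Y)$. In particular, $a$ is unchanged when the rows of $X$ and $Y$ are permuted together.

### C.2 A family of kernels

For a $2k\times2k$ matrix $G$, let $\Gamma(G)$ be the operator on $\wedge^k\mathbb C^{2k}$ defined by $e^{t\Gamma(G)}=\wedge^ke^{tG}$. It is linear in $G$. If $G$ is skew-Hermitian, then so is $\Gamma(G)$. Its eigenvalues are then the sums over $k$-element sub-multisets of the eigenvalues of $G$.

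For $k\times k$ matrices $M,M'$, define an operator on $(\wedge^k\mathbb C^{2k})^{\otimes2}$ by
$$\mathcal J(M,M')=\Gamma\begin{bmatrix}0&-M'\\M&0\end{bmatrix}\otimes I+I\otimes\Gamma\begin{bmatrix}0&-M\\M'&0\end{bmatrix}.$$
Let $\omega=(e_1\wedge\dots\wedge e_k)^{\otimes2}$ and $\omega'=(e_{k+1}\wedge\dots\wedge e_{2k})^{\otimes2}$.

Put $\chi(z)=\sin\sqrt z/\sqrt z$. The lower-left block of the exponential of the first block matrix is $M\chi(M'M)$. Euler's product for the sine then gives
$$F(M,M'):=\langle\omega',e^{\mathcal J(M,M')}\omega\rangle=\det(MM')\prod_{\ell\ge1}\det(I-w_\ell MM'),\qquad w_\ell=\frac1{\pi^2\lceil\ell/2\rceil^2}.\tag{5}$$

Truncate the samples by setting $\tilde x_t=x_t\mathbf 1\{\|x_t\|^2\le4k\}$, and define $\tilde y_t$ likewise. Put $\xi_t=(\tilde x_t\tilde y_t^*,\ \tilde y_t\tilde x_t^*)$. For $\tau\in\mathbb C$, define
$$K_\tau=\big\langle\omega',(I+\tau\mathcal J(\xi_N))\cdots(I+\tau\mathcal J(\xi_1))\,\omega\big\rangle .$$
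Let $F^{(j)}$ be the $j$-th derivative of $F$ at zero, viewed as a symmetric multilinear form. Averaging $K_\tau$ over all orders of the samples gives
$$\bar K_\tau=\sum_{j=0}^N\tau^j\sum_{t_1<\dots<t_j}F^{(j)}[\xi_{t_1},\dots,\xi_{t_j}].\tag{6}$$
By Section C.1, $\mathbb E[aK_\tau]=\mathbb E[a\bar K_\tau]$.

By (5), only even $j\ge2k$ occur in (6), and the lowest-order part of $F$ is $\det M\det M'$. Let $X_I$ denote the rows of $X$ indexed by $I$. By the Cauchy–Binet formula, the coefficient of $\tau^{2k}$ is $\tilde H=H(\tilde X,\tilde Y)$, where
$$H(X,Y)=\sum_{(I,I')}\det(X_I^*Y_I)\,\overline{\det(X_{I'}^*Y_{I'})}.\tag{7}$$
The sum runs over ordered pairs of disjoint $k$-element subsets of $\{1,\dots,N\}$.

It follows that
$$\Psi(r)=\frac{\mathbb E[aK_\tau]}{(r/k)^k\,k!},\qquad r=\tau^2Nk,$$
is a polynomial in $r$, with $\Psi(0)=\mathbb E[a\tilde H]/(N^kk!)$.

### C.3 Real parameters

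**Lemma 4.** *For $r\in[4,8]$, $|\Psi(r)|\le2^{1024T/N}(e/4)^k$.*

*Proof.* Take $\tau>0$. When $(M,M')=(xy^*,yx^*)$, both block matrices in the definition of $\mathcal J$ are skew-Hermitian. Each has the two eigenvalues $\pm\mathrm i\|x\|\|y\|$, and its other eigenvalues are zero. So $J(x,y)=\tau\mathcal J(xy^*,yx^*)$ is real-bilinear and skew-Hermitian, with norm at most $2\tau\|x\|\|y\|$.

View all spaces as real. By symmetry,
$$\mathbb Ee^{\langle\ell,\tilde x\rangle}=\mathbb E\cosh\langle\ell,\tilde x\rangle\le\mathbb E\cosh\langle\ell,x\rangle\le e^{\|\ell\|^2/2}.$$
Take $R^2=4k$, $\eta=2\tau$ and $p=N/1024$. Then $p\ge R^2$ and $p\eta^2R^2=r/64\le1/8$, so Lemma 3 applies.

Let $\mathcal R$ be a rectangle, that is, the product of a set of values of $X$ and a set of values of $Y$. In Lemma 3, take $g_1,g_2$ to be the conditional expectations of the two indicators given the truncated samples, and multiply $\omega'$ by a suitable phase. This gives
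$$|\mathbb E[\mathbf 1_{\mathcal R}K_\tau]|\le\Pr(\mathcal R)^{1/q}.$$

Once all its random bits are fixed, the protocol partitions the inputs into at most $2^T$ rectangles. Its last bit is constant on each. By Hölder's inequality, $\sum_{\mathcal R}\Pr(\mathcal R)^{1/q}\le2^{T/p}$. Averaging over the random bits gives $|\mathbb E[aK_\tau]|\le2^{T/p}$. Finally, $(r/k)^kk!\ge(4/e)^k$. ∎

### C.4 Complex parameters

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that $|\Psi(r)|\le C_0$ for all complex $r$ with $|r|\le8$.*

*Proof.* The $2k^2$ coordinates of $\xi_t$ have second moment at most one. They have mean zero and are mutually orthogonal, because the law of $\tilde x_t$ and of $\tilde y_t$ is invariant under coordinatewise phases. So the terms of (6) are orthogonal.

Let $F_j$ be the degree-$j$ part of $F$, and let $G,G'$ be independent $k\times k$ standard complex Gaussian matrices. Then $\mathbb E|F_j(G,G')|^2=\|F^{(j)}\|_{\rm HS}^2/j!$, so
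$$\mathbb E|\bar K_\tau|^2\le\sum_j|\tau|^{2j}\binom Nj\|F^{(j)}\|_{\rm HS}^2\le\sum_j\Big(\frac{|r|}k\Big)^j\,\mathbb E|F_j(G,G')|^2.\tag{8}$$

Write $s_\nu$ for the Schur function of a partition $\nu$, and $\nu'$ for the conjugate partition. The dual Cauchy identity (Macdonald, 1995, Section I.4) turns (5) into
$$F(M,M')=\sum_\nu(-1)^{|\nu|}s_{\nu'}(w)\,s_{\nu+1^k}(MM'),$$
where $\nu$ has at most $k$ rows.

Let $\pi_\mu$ be the representation of $GL_k$ with character $s_\mu$, in a basis that makes it unitary on unitary matrices. Put $(k)_\mu=\prod_{(i,j)\in\mu}(k+j-i)$. The complex Wishart moment formula states that $\mathbb Es_\mu(GG^*)=(k)_\mu\dim\pi_\mu$ (James, 1964). By Schur orthogonality, the entries of the matrices $\pi_\mu(G)$ are mutually orthogonal, with second moment $(k)_\mu/\dim\pi_\mu$. Hence the functions $s_\mu(GG')=\mathrm{tr}\,\pi_\mu(G)\pi_\mu(G')$ are orthogonal, with $L^2$ norm $(k)_\mu$.

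We also have $(k)_{\nu+1^k}\le k!\prod_{(i,j)\in\nu}(k+j)$. Substitute into (8), use $|a|\le1$, and bound an $\ell_2$ norm by an $\ell_1$ norm:
$$|\Psi(r)|\le\sum_\nu s_{\nu'}(w)\prod_{(i,j)\in\nu}8(1+j/k).$$

Expand $s_{\nu'}(w)$ over semistandard tableaux. Row $j$ of such a tableau corresponds to column $j$ of $\nu$, and all its entries are at least $j$. Dropping the other constraints between rows gives
$$|\Psi(r)|\le\sum_{L\ge0}\prod_{j=1}^L(b_j-1),\qquad b_j=\prod_{\ell\ge j}\big(1-8(1+j/k)w_\ell\big)^{-1}.$$
For $\ell\ge j$ we have $8(1+j/k)w_\ell\le\frac8{\pi^2}(1+\frac2k)<0.9$. Moreover, $\sum_{\ell\ge j}w_\ell\le1/j$. So $\log b_j\le80(1/j+1/k)$. Thus $b_j\le e^{160}$ for all $j$, and $b_j-1\le1/2$ for $j\ge400$. The series is therefore bounded by an absolute constant. ∎

### C.5 The leading coefficient

**Lemma 6.** $\displaystyle|\mathbb E[aZ]|\le4\sqrt{k+1}\,(1-2k/N)^{-k}\big(|\Psi(0)|+\sqrt{8k}\,e^{-k/2}\big)$.

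*Proof.* **Removing the truncation.** The sum (7) has at most $N^{2k}/(k!)^2$ terms, each with second moment $(k!)^4$. Multiplying the $x_t$ by independent phases shows that terms with different $(I,I')$ are orthogonal, with or without truncation.

Each term involves $4k$ sample vectors. Under the law weighted by its squared modulus, each of their squared norms is Gamma$(k+1)$. Such a variable exceeds $4k$ with probability at most $2^{k+1}e^{-2k}\le2e^{-k}$. Hence
$$\|H-\tilde H\|_2\le N^kk!\,\sqrt{8k}\,e^{-k/2}.\tag{9}$$

**Separating the radial part.** Put $\Delta_{I,I'}(U)=\det(UU^*)_{I',I}$. Then
$$H=\det(X^*X)\det(Y^*Y)\,H_0,\qquad H_0=\sum_{(I,I')}\Delta_{I,I'}(U)\,\overline{\Delta_{I,I'}(V)} .$$
Let $\Pi=N(N-1)\cdots(N-k+1)$ and $\Pi'=(N+1)N\cdots(N-k+2)$, so that $\Pi\le\Pi'\le2\Pi$. The determinant of $X^*X$ is a product of independent Gamma variables with shapes $N,\dots,N-k+1$. Its mean is therefore $\Pi$ and its second moment is $\Pi\Pi'$.

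We have $\overline{\det X_I}\det X_{I'}=\det(X^*X)\Delta_{I,I'}(U)$. Also, $X^*V=(X^*X)^{1/2}W$ is a $k\times k$ standard Gaussian matrix, and $\mathsf e_k=|\det W|^2$. Independence now gives
$$\mathbb E|\Delta_{I,I'}|^2=\frac{(k!)^2}{\Pi\Pi'},\qquad \mathbb E\,\mathsf e_k^2=\frac{k!\,(k+1)!}{\Pi\Pi'} .\tag{10}$$

**Identifying $Z$.** The function $g(\lambda)=\mathbb E[H_0\mid\lambda]$ is the average of $H_0(OU_0,OV_\lambda)$ over Haar unitary $O$, with $U_0,V_\lambda$ as in (4). Now $H_0$ is sesquilinear in each column of $V$. So $g$ is a combination of products that contain, for each $i$, one of $\lambda_i$, $1-\lambda_i$ and $\sqrt{\lambda_i(1-\lambda_i)}$. Invariance under $e_{k+i}\mapsto-e_{k+i}$ removes the last of these. Being symmetric, $g$ lies in the span of $\mathsf e_0,\dots,\mathsf e_k$.

By Cauchy–Binet,
$$\mathsf e_j=\sum_{|L|=|L'|=j}\det(UU^*)_{L,L'}\det(VV^*)_{L',L}.$$
Multiplying the rows of $U$ by phases shows that $\Delta_{I,I'}(U)\det(UU^*)_{L,L'}$ has mean zero unless $L\setminus L'=I$ and $L'\setminus L=I'$. For $j\le k$, this forces $j=k$ and $(L,L')=(I,I')$. Hence $\mathbb E[g\,\mathsf e_j]=0$ for $j<k$, and
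$$\mathbb E[g\,\mathsf e_k]=\frac{N!}{(N-2k)!\,(k!)^2}\big(\mathbb E|\Delta_{I,I'}|^2\big)^2 .$$

By Lemma 2(a), $g=c_gZ$ for a constant $c_g$. By Cauchy–Schwarz, $|c_g|\ge\mathbb E[g\,\mathsf e_k]/\|\mathsf e_k\|_2$. Since $a$ depends only on $\lambda$, we have $\mathbb E[aH]=\Pi^2c_g\,\mathbb E[aZ]$. By (10),
$$\Pi^2|c_g|\ge\frac{N!}{(N-2k)!}\cdot\frac{k!\,\sqrt{\Pi\Pi'}}{\Pi'^2\sqrt{k+1}}\ge\frac{(N-2k)^k\,k!}{4\sqrt{k+1}} .$$
Combining this with (9) and the formula for $\Psi(0)$ proves the lemma. ∎

### C.6 Proof of Theorem 2

Consider the disc $\{|r|<8\}$ with the slit $[4,8)$ removed. Let $\vartheta\in(0,1)$ be the harmonic measure of the slit, seen from $0$. It is an absolute constant.

The two-constants theorem (Ransford, 1995, Section 4.3) says that a polynomial bounded by $M_1$ on the disc and by $M_2$ on the slit is at most $M_1^{1-\vartheta}M_2^\vartheta$ at the origin. Lemmas 4 and 5 therefore give
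$$|\Psi(0)|\le C_0\,2^{1024T/N}(e/4)^{\vartheta k}.$$

Substitute this into Lemma 6, and note that $(1-2k/N)^{-k}\le e^{4k/k_0}$. Take $c_1=1024$ and $c_2=\frac\vartheta2\log(4/e)$. For a large enough absolute constant $k_0$, the remaining factors are absorbed by $e^{c_2k}$, and the theorem follows. ∎

## D. Proof of the lower bound

Let $c_3=1/(8k_0)$, which is less than $1/260$. Use the dataset of Section 3 with
$$s=13/m,\qquad k=\big\lfloor c_3\min\{d,\ m\log(1/\epsilon)\}\big\rfloor .$$
We have $m\ge c_0$. For $c_0$ large, it follows that $s\le1$ and $k\ge c_3m/2\ge k_0$. Also $4k\le d$ and $N\ge n/16\ge d/8\ge k_0k$. Lemma 1 gives condition number $m\sqrt n\le\kappa$.

Run an $\epsilon$-accurate protocol of cost $T$ on this dataset. If Assumption 1 fails, stop it after $T$ bits with an arbitrary output. Alice computes $\mathrm{Re}(\beta^*\theta_1)/\|\beta\|^2$ and clips it to $[0,1]$. She then sends one random bit with that mean. Let $a(U,V)$ be the probability that this bit is $1$, and put
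$$Q=\beta^*f(WW^*)\beta/\|\beta\|^2\in[0,1].$$
By (2), $|a-Q|\le12\epsilon$ on the event of Lemma 1. So $\|a-Q\|_2\le12\epsilon+3e^{-k/2}$.

Replacing $(U,V)$ by $(OU,OV)$, with $O$ Haar unitary, fixes $W$ and makes the direction of $\beta$ uniform. Hence $\mathbb E[Q\mid W]=\frac1k\sum_if(\lambda_i)$. Lemma 2 and Theorem 2 now give
$$\delta:=\frac{s^2}6e^{-5ks}\le12\epsilon+3e^{-k/2}+\exp\big(c_1(T+1)/N-c_2k\big).\tag{11}$$

We bound $\delta$ from below in two ways. First, $5ks\le65c_3\log(1/\epsilon)\le\frac14\log(1/\epsilon)$ and $s^2/6\ge28m^{-2}\ge28\epsilon^{1/2}$. So $\delta\ge28\epsilon^{3/4}\ge24\epsilon$.

Second, for $c_0$ large we have $5s\le c_2/4$. Since $k\ge c_3m/2$, we also have $m^{-2}\ge e^{-c_2k/4}$. So $\delta\ge28e^{-c_2k/2}$.

By these two bounds, the last term of (11) is at least $\delta/2-3e^{-k/2}\ge e^{-c_2k/2}$. Therefore
$$T+1\ge\frac{c_2}{2c_1}Nk .$$
Finally, $\min\{d,m\log(1/\epsilon)\}=\min\{d,(\kappa/\sqrt n)\log(1/\epsilon)\}$ and $N\ge n/16$. This gives the stated bound. The last assertion of Theorem 1 follows from (1). ∎

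## E. Analysis of Algorithm 1

**One outer iteration.** Let $z_\star=(\theta_\star,0)$, so that $B(z)=S(z-z_\star)$. The matrix $S$ is skew-symmetric. Assumption 1 gives $\mathbb E\|S_tv\|^2\le\|v\|^2$, $\|S\|\le1$ and $\|S^{-1}\|\le\kappa$.

Fix $z$, and put $e=z-z_\star$, $Q=(I+\eta S)^{-1}$ and $\Delta=e-Qe=\eta SQe$. By skew-symmetry, $\|Qe\|^2=\|e\|^2-\|\Delta\|^2$. The inner update can be written as
$$v_{i+1}+\Delta=\big((1-\alpha/\eta)I-\alpha S\big)(v_i+\Delta)-\alpha(S_{t_i}-S)v_i .$$
Since $\alpha/\eta=5\alpha^2$,
$$\mathbb E\|v_{i+1}+\Delta\|^2\le(1-4\alpha^2)\,\mathbb E\|v_i+\Delta\|^2+\alpha^2\,\mathbb E\|v_i\|^2 .$$
By induction, $\mathbb E\|v_i+\Delta\|^2\le\|\Delta\|^2$ and $\mathbb E\|v_i\|^2\le4\|\Delta\|^2$.

Summing the inner updates gives
$$R:=\eta B(u_j)+u_j-z=-\frac{\eta}{\alpha M}v_M-\frac\eta M\sum_{i<M}(S_{t_i}-S)v_i .$$
The last sum is a martingale. So $(\mathbb E\|R\|^2)^{1/2}\le2\big(\frac5{144}+\frac1{12}\big)\|\Delta\|\le\frac14\|\Delta\|$.

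The next iterate $z^+$ satisfies $z^+-z_\star=Qe-(I-Q)R$. We have $\|I-Q\|\le1$ and $\|(I-Q)^TQe\|=\|Q^T\Delta\|\le\|\Delta\|$. Hence
$$\mathbb E\|z^+-z_\star\|^2\le\|e\|^2-\|\Delta\|^2+\tfrac12\|\Delta\|^2+\tfrac1{16}\|\Delta\|^2\le\|e\|^2 .$$

**One stage.** Let $z_0,\dots,z_J$ be the outer iterates, and let $\bar u$ be the average of the $u_j$. Then $z_J-z_0=-\eta JS(\bar u-z_\star)$, so
$$\big(\mathbb E\|\bar u-z_\star\|^2\big)^{1/2}\le\frac{2\kappa}{\eta J}\|z_0-z_\star\|\le\frac12\|z_0-z_\star\| .$$
In exact arithmetic, the final root-mean-square error is thus at most $\epsilon/2$. Each stage uses $O(nJ)=O(\sqrt n\,\kappa)$ inner products.

**Word length.** Let $\Lambda=(n\kappa/\epsilon)^C$, where $C$ is a large absolute constant. Send each partial inner product in fixed point, with precision $1/\Lambda$ and range $\Lambda$. On overflow, both parties stop and output zero.

First ignore overflow. Rounding perturbs each update by $O(n^2/\Lambda)$. The iteration is affine, so each perturbation is propagated by the algorithm with $\widehat b=0$, using fresh indices. The estimates above show that its root-mean-square norm grows by a factor of at most $O(\sqrt n)$. For large $C$, the total effect is at most $\epsilon/4$.

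All iterates then have bounded second moments. By Chebyshev's inequality and a union bound, overflow has probability at most $\epsilon/4$. It causes an error of at most one. So the protocol is $\epsilon$-accurate.

**LSTD.** Bob sends his entries of every $\phi_t$ and $\psi_t$, and of $\widehat b$, to precision $1/\Lambda$. Alice solves the resulting system and returns his part of the solution. Since $\|\widehat A^{-1}\|\le\kappa$, $\|\widehat b\|\le1$ and $d\le n$, the error is at most $\epsilon$. This uses $O(nd)$ words, and Theorem 3 follows. ∎
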